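# The Price of Private Dictionaries in Compressed Decentralized Learning of Conditional Mean Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

In compressed decentralized learning of conditional mean embedding (CME) operators, $m$ agents average their empirical covariance operators using private dictionaries of samples. We determine how accurate such averaging can be on worst-case data. Assume that the kernel is normalized, that each dictionary is shown only to neighbors, and that its span approximates every sample in the network to within $\eta\le 1/2$. A centralized learner then has error at most $\eta$.

For protocols that access samples only through kernel values, we prove that the minimax error of the worst agent has order $\min\{1,\eta\sqrt D\}$ on every connected network of diameter $D$, even with unlimited communication. We also find the order for each individual agent.

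If the estimates must also preserve the network average exactly, and $\eta\le m^{-3/2}$, the order becomes $\eta(\Phi+\sqrt D)$. Here $\Phi$ is a graph invariant that is comparable, at bounded degree, to the congestion of uniform multicommodity flow. On two cliques joined by an edge, with $\eta=1/m$, preserving the average raises the optimal error from order $1/m$ to a constant. All lower bounds use the Gaussian kernel and dictionaries produced by coherence-based pruning.

## 1 Introduction

Conditional mean embeddings represent conditional distributions as linear operators between reproducing kernel Hilbert spaces (RKHS) (Song et al. 2009). Their empirical estimates are built from covariance operators, which are averages over samples. When the samples are spread over a network, learning a CME therefore reduces to distributed averaging.

Transmitting an RKHS element, however, requires transmitting the samples on which it is expanded. Hou, Sanjari, Dahlin, and Bose (2023) handle this in two stages. The agents first prune their data to small dictionaries, using the coherence rule of Richard, Bermudez, and Honeine (2008). They then exchange coefficients through an update designed to preserve the network average. Hou et al. prove that the iterates stay bounded and leave their accuracy open.

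We ask how accurate *any* second stage can be. We grant the first stage a favorable outcome: every dictionary approximates all the data in the network to within $\eta$. The remaining obstacle is that the dictionaries differ from one another.

This obstacle is familiar in decentralized kernel learning. Koppel et al. (2018) and He et al. (2022) relax the consensus constraint to accommodate it, and Richards, Rebeschini, and Rosasco (2020) avoid it with shared random features. Methods and lower bounds for compressed optimization assume unbiased or contractive compressors (Koloskova, Stich, and Jaggi 2019; Huang et al. 2022). Projection onto a fixed proper subspace is neither. Kearns, Roth, and Ryu (2025) and Pal (2026) prove depth lower bounds for a prescribed sequential regression procedure. We know of no earlier minimax bound for averaging with private dictionaries.

The closest mathematical precedent is the quantum union bound (Sen 2012; Gao 2015). It shows that $n$ projections, each moving a given vector by at most $\eta$, together move it by at most $\eta\sqrt n$. O'Donnell and Venkateswaran (2021) show that square-root accumulation is tight for sequential projection. This leaves open whether interacting agents could detect and undo the loss. We prove that they cannot, by building the geometric phase of Pancharatnam (1956) and Berry (1984) into the dictionaries. Das and Snasel (2026) use holonomy to bound a restricted class of estimators for a different problem, on manifolds. Our matching upper bound is a stability result for completing a Gram matrix from principal submatrices, a task that Bishop and Yu (2014) study under rank assumptions.

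This paper makes two contributions, both for normalized kernels, $\eta\le1/2$ and worst-case data.

- Theorem 1 gives the minimax error at every agent of every connected network, up to universal constants, for protocols that use only kernel values. Its lower bound also covers linear methods tuned with full knowledge of the data.
- Theorem 2 gives the cost to the worst agent of preserving the average, a principle inherited from quantized consensus (Frasca et al. 2009). It is tight on every connected network when $\eta\le m^{-3/2}$. On paths, square grids and complete binary trees it is tight for all $\eta\le1/2$. Its lower bounds require only that each estimate be expanded on samples that its agent has seen.

## 2 Preliminaries: RKHS and CME

Let $\kappa_1,\kappa_2$ be kernels on $\mathbb X,\mathbb Y$ that equal one on the diagonal, with feature maps $\phi,\psi$. A sample $z=(x,y)$ has the *atom* $\varphi(z)=\psi(y)\otimes\phi(x)$. This is a unit vector in the RKHS $\mathcal H$ of the product kernel $\kappa=\kappa_1\kappa_2$. We write $\|\cdot\|$ for the norm of $\mathcal H$, which is the Hilbert–Schmidt norm, and $|\cdot|$ for the Euclidean norm.

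Agent $i$ holds a finite nonempty list $\mathcal D^i$ of samples. The local and network-wide cross-covariance operators are

$$C^i=\frac1{|\mathcal D^i|}\sum_{z\in\mathcal D^i}\varphi(z),\qquad \bar C=\frac1m\sum_{i=1}^m C^i .$$

The operator $\bar C_{XX}$ is defined in the same way from the atoms $\phi(x)\otimes\phi(x)$. For $\varepsilon>0$, the regularized CME operator is

$$U_\varepsilon=\bar C\,(\bar C_{XX}+\varepsilon I)^{-1}.$$

We study the estimation of $\bar C$ and return to $U_\varepsilon$ in Section 5.

## 3 Decentralized Learning with Private Dictionaries

The agents form a known connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $m\ge2$ vertices. It has distance $d(i,j)$, diameter $D$ and maximum degree $\Delta$. Let $\mathcal N[i]$ consist of $i$ and its neighbors. Throughout, $0<\eta\le1/2$.

**Instances.** An instance consists of the lists $\mathcal D^i$ and of dictionaries $\widehat{\mathcal D}^i$ chosen from the pooled samples. Let $V_i$ be the span of the atoms of $\widehat{\mathcal D}^i$, and let $P_i$ be the orthogonal projection onto $V_i$. The instance is *$\eta$-accurate* if

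$$\|(I-P_i)\varphi(z)\|\le\eta\quad\text{for every agent } i \text{ and every sample } z \text{ in the network.}\tag{1}$$

In that case $\|\bar C-P_i\bar C\|\le\eta$ for every $i$.

Agent $i$ *sees* $\mathcal D^i$ and the dictionaries $\widehat{\mathcal D}^j$ for $j\in\mathcal N[i]$. Let $S_i$ be the span of the atoms it sees. An *estimate* of agent $i$ is an element $X^i\in S_i$, and its *error* is $\|X^i-\bar C\|$. Estimates are *average-preserving* if $\sum_iX^i=\sum_iC^i$.

**Protocols.** We consider two classes.

- In a *kernel protocol*, the input of an agent is the Gram matrix of the samples it sees, labeled by owner, position and dictionary membership. Messages, rounds, computation and shared randomness are unrestricted. Each agent outputs the coefficients of its estimate.
- In a *span protocol*, agent $i$ starts with the vector $C^i$. It may form linear combinations of vectors it holds, apply $P_j$ for $j\in\mathcal N[i]$, and send a vector to a neighbor after applying $P_i$. It outputs a vector that it holds. The schedule and all scalars may depend on the whole instance, including the coordinates of all samples.

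The coefficient-passing stage of Hou et al., stopped at any time, belongs to both classes and is average-preserving. Some restriction on protocols is necessary, since agents that forward coordinates freely can adopt one common dictionary and reach error $\eta$.

**Saturated instances.** Our lower bounds use the Gaussian kernel $\kappa(z,z')=e^{-|z-z'|^2/2}$. Define $h>0$ by $e^{-h^2}=1-\eta^2$, so that $\eta\le h<1$. Call a Gaussian instance *saturated* if:

1. each list $\mathcal D^i$ begins with $\widehat{\mathcal D}^i$;
2. the points within each dictionary are at mutual distance at least $h$;
3. every sample in the network is at distance less than $h$ from some point of every dictionary.

A saturated instance is $\eta$-accurate, because the squared distance from $\varphi(z)$ to the line through $\varphi(z')$ is $1-e^{-|z-z'|^2}$.

Its dictionaries are also exactly those returned by the first stage of Hou et al. with coherence parameter $\gamma=1-\eta^2$. That stage scans an agent's own list first, and it discards a point whose squared kernel value with a retained point exceeds $\gamma$. We apply this test with the joint kernel. If it is applied to $x$ and $y$ separately, one obtains the same dictionaries by placing each point $z$ at $x=y=z/\sqrt2$ and taking $\gamma=\sqrt{1-\eta^2}$.

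**A two-pass protocol.** The following is a tree version of projected consensus (Nedić, Ozdaglar, and Parrilo 2010). It belongs to both classes and need not preserve the average.

> **Algorithm 1: Two-pass projected averaging**
>
> 1. Fix a breadth-first spanning tree. Let $n_v$ be the size of the subtree at $v$.
> 2. From the leaves upward, compute $Y^v=P_v\big[(C^v+\sum_{c\text{ child of }v}n_cY^c)/n_v\big]$ and send it to the parent of $v$.
> 3. At the root, set $X^v=Y^v$. From the root downward, set $X^v=P_vX^{\mathrm{parent}(v)}$.

## 4 Theoretical Analysis

For each agent $i$, define $\sigma_i>0$ by

$$\sigma_i^2=\frac1{m^2}\sum_{j,l\in\mathcal V}\min\{1,\ \eta^2d(i,j),\ \eta^2d(i,l)\}.\tag{2}$$

**Theorem 1.** *For every connected network and every $0<\eta\le1/2$, the following hold.*

*(a) A deterministic kernel protocol has error at most $6\sigma_i$ at every agent $i$, on every $\eta$-accurate instance.*

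*(b) For every agent $i$ there are two saturated instances with the following properties. Every kernel protocol has expected error at least $\sigma_i/300$ at agent $i$ on one of them. Every span protocol has error at least $\sigma_i/300$ at agent $i$ on both.*

*(c) We have $\frac13\min\{1,\eta\sqrt D\}\le\max_i\sigma_i\le\min\{1,\eta\sqrt D\}$. On every $\eta$-accurate instance, Algorithm 1 has error at most $\min\{2,\eta\sqrt{2D+1}\}$ at every agent.*

Thus, for the worst agent, two compressed messages per tree edge are as good as unlimited communication, up to a constant. The protocol in (a) is information-theoretic, and we make no claim about its running time.

The lower bound places the dictionaries on polygons whose planes wobble slightly from one agent to the next. A wobble of size $\eta$ rotates a polygon of radius $R$ by an angle of about $\eta^2/R^2$, and no local Gram matrix reveals the direction of this rotation. With $R\approx\eta\sqrt d$, the rotation over $d$ steps moves each vertex by order $\eta\sqrt d$. Appendix A gives the proof.

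For average preservation we need a graph invariant. Assign a vector $w_u$ in a Euclidean space to each agent. Call $f:\mathcal V\to\mathbb R$ *$w$-admissible* if every $v$ has a *slope* $a_v$, with $|a_v|\le1$, such that

$$f(u)-f(v)=a_v\cdot(w_u-w_v)\qquad\text{for all }u\in\mathcal N[v].\tag{3}$$

Write $\bar f=\frac1m\sum_uf(u)$, and set

$$\Phi=\max\Big\{\sum_{j\in\mathcal V}\big(f_j(j)-\bar f_j\big)\ :\ \sum_u|w_u|\le1,\ \text{each } f_j\text{ is }w\text{-admissible}\Big\}.\tag{4}$$

Summing (3) along a simple path shows that each $f_j$ in (4) has oscillation at most $2$. Hence $\Phi\le2m$. The maximum exists by compactness, since we may take $\bar f_j=0$ and project the slopes onto the span of the $w_u$.

For $A\subset\mathcal V$, let $\partial A$ be the set of all endpoints of edges between $A$ and its complement.

**Theorem 2.** *For every connected network and every $0<\eta\le1/2$, the following hold.*

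*(a) Every $\eta$-accurate instance admits average-preserving estimates whose errors are all at most $\eta\Phi$. A deterministic average-preserving kernel protocol has errors at most $\eta(\Phi+4\sqrt D)$ on all such instances.*

*(b) If $\eta\le m^{-3/2}$, there is a saturated instance on which all average-preserving estimates satisfy*
$$\max_i\|X^i-\bar C\|\ge\eta(\Phi-4)/20 .$$

*(c) Suppose that $0<|A|\le m/2$ and $\beta:=|A|/|\partial A|\ge18$. There is a saturated instance in $\mathbb R^5$, with four samples per agent, on which all average-preserving estimates satisfy*
$$\max_i\|X^i-\bar C\|\ge\min\{1,\eta\beta\}/64 .$$

Together with Theorem 1, parts (a) and (b) show that for $\eta\le m^{-3/2}$ the minimax worst-agent error of average-preserving kernel protocols is $\Theta(\eta(\Phi+\sqrt D))$, with universal constants.

The mechanism is that an agent which moves mass from one dictionary to another must keep the conversion residual. Its error therefore grows with the mass it relays. The next statement makes the connection with flows precise. Let $\rho$ be the least possible maximum edge load when $1/m$ units of flow are routed fractionally between every ordered pair of agents.

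**Proposition 1.** *For every connected network, $\rho/(2\sqrt\Delta)\le\Phi\le\Delta\rho$.*

Appendix B proves Theorem 2 and Proposition 1.

**Example 1.** Join two cliques of size $m/2\ge36$ by a single edge, and let $\eta=1/m$. Then $D=3$, and either clique has $\beta=m/4$. On the instance of Theorem 2(c), Algorithm 1 has error at most $\sqrt7/m$ at every agent. Every average-preserving method leaves some agent with error at least $1/256$. This includes the method of Hou et al., for every doubly stochastic weight matrix and every stopping time.

## 5 Consequences for Networks and CME Operators

**Standard networks.** Table 1 lists the minimax worst-agent errors of kernel protocols.

| Network | Unconstrained | Average-preserving |
|---|---|---|
| Path | $\eta\sqrt m$ | $\eta m$ |
| Square grid | $\eta m^{1/4}$ | $\eta\sqrt m$ |
| Complete binary tree | $\eta\sqrt{\log m}$ | $\eta m$ |
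| Two equal cliques joined by an edge | $\eta$ | $\eta m$ |
| Bounded-degree expander | $\eta\sqrt{\log m}$ | $\eta\log m$, if $\eta\le m^{-3/2}$ |

*Table 1: Orders for large $m$. Every entry is capped at one.*

The middle column follows from Theorem 1. In the first four rows of the last column, the lower bounds follow from Theorem 2(c) with a central cut. The upper bounds use $\Phi\le2m$ or, on the grid, row-then-column routing, which gives $\rho\le\sqrt m$. The choice $X^i=C^i$ gives the cap. On bounded-degree expanders, $\rho=\Theta(\log m)$ (Leighton and Rao 1999).

**Forwarding dictionaries.** Suppose that every dictionary is shown to all agents within $r$ hops. Since messages are unrestricted, this is the model of Section 3 on the $r$-th power of $\mathcal G$. The minimax worst-agent error of kernel protocols is therefore

$$\Theta\big(\min\{1,\eta\sqrt{\lceil D/r\rceil}\}\big).$$

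**CME operators.** Suppose that (1) also holds for the atoms $\phi(x)\otimes\phi(x)$. Allow an estimate of $U_\varepsilon$ to be any combination of operators $\psi(y)\otimes\phi(x')$ formed from samples that the agent sees. For fixed $\varepsilon$, the minimax Hilbert–Schmidt error of kernel protocols at agent $i$ is again of order $\sigma_i$.

For the upper bound, apply Theorem 1(a) to both covariance operators. Replace the estimate of $\bar C_{XX}$ by its positive part $B$. This is the projection onto a convex cone containing $\bar C_{XX}$, so it does not increase the error. The resolvent identity then gives

$$\|X^i(B+\varepsilon I)^{-1}-U_\varepsilon\|\le6(\varepsilon^{-1}+\varepsilon^{-2})\sigma_i .$$

For the lower bound, place each point $z$ of the instances in Theorem 1(b) at $(x,y)=(0,z)$. Then $U_\varepsilon=\bar C/(1+\varepsilon)$, and the allowed estimates are the elements of $S_i$. The minimax error is thus at least $\sigma_i/(300(1+\varepsilon))$.

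## 6 Concluding Remarks

Even when every private dictionary is accurate for all the data, kernel protocols lose a factor of order $\sqrt D$ in the worst case, until the error becomes constant. Preserving the average can cost the worst agent a factor of order $m$ on a network of diameter three. Within our model, removing the first loss requires sharing dictionaries more widely, and removing the second requires sharing them or relaxing exact preservation.

Our lower bounds use heterogeneous local data, so they do not settle the case in which all agents sample from one distribution. The exact average-preserving rate on general networks for $\eta>m^{-3/2}$ also remains open.

## A Proof of Theorem 1

### A.1 Sequential projections

Let $\mathcal M$ be the convex hull of all atoms of an $\eta$-accurate instance. By (1), $\|(I-P_v)g\|\le\eta$ for all $g\in\mathcal M$ and all $v$. The next lemma is the computation behind the quantum union bound (Sen 2012; Gao 2015).

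**Lemma 1.** *Let $g\in\mathcal M$.*

*(i) For every vector $X$ and agent $v$, $\|g-P_vX\|^2\le\eta^2+\|g-X\|^2$.*

*(ii) Let $g_0=g$, $g_k=P_{v_k}g_{k-1}$ and $s_k=\|g_{k-1}-g_k\|$ for $k=1,\dots,n$. Then $\sum_ks_k\le2n\eta$.*

*Proof.* For (i), use the orthogonal decomposition $g-P_vX=(I-P_v)g+P_v(g-X)$.

For (ii), the vector $g_{k-1}-g_k$ is orthogonal to $V_{v_k}$. Its inner product with $g_{k-1}$ is $s_k^2$, and its inner product with $g$ is at most $\eta s_k$. Hence

$$\|g-g_k\|^2\le\|g-g_{k-1}\|^2+2\eta s_k-s_k^2 .$$

Summing gives $\sum s_k^2\le2\eta\sum s_k$. The claim follows from $(\sum s_k)^2\le n\sum s_k^2$. ∎

### A.2 Proof of part (a)

A *twin* of an instance is a family of unit vectors in some Hilbert space, with the same labels as the atoms, in which every agent sees the same Gram matrix. We mark the objects of a twin with primes.

Copying coefficients defines linear isometries $T_v:S_v\to S'_v$. For $u\in\mathcal N[v]$, they satisfy

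$$T_vP_u=P'_uT_v\ \text{ on }S_v,\qquad T_v=T_u\ \text{ on }V_u.\tag{5}$$

Given an agent $i$, extend $T_i^{-1}$ to an isometric embedding of the span of the twin into $\mathcal H\oplus\ell^2$. After this embedding, agent $i$ sees the same vectors in both families. We then say that the twin is *aligned at $i$*.

**Lemma 2.** *If an instance and a twin aligned at $i$ are both $\eta$-accurate, then $\|\bar C-\bar C'\|\le4\sigma_i$.*

*Proof.* Put $E_j=C^j-C'^j$, so that $E_i=0$. Fix $j\ne i$ and $g\in\mathcal M$. Let $i=v_1,\dots,v_n=j$ be a shortest path, so that $n\le2d(i,j)$. Starting from $g_0=g'_0=g$, define

$$g_k=P_{v_k}g_{k-1},\qquad g'_k=P'_{v_k}g'_{k-1}.$$

Alignment gives $g'_1=g_1$. For $k\ge2$, induction with (5) gives $g'_{k-1}=T_{v_k}g_{k-1}$ and $g'_k=T_{v_k}g_k$. The two sequences therefore have the same step lengths $s_k$. Since $C'^j=T_jC^j$, we also have $\langle C^j,g_n\rangle=\langle C'^j,g'_n\rangle$. Thus

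$$\langle E_j,g\rangle=\sum_{k=1}^n\Big(\langle C^j,g_{k-1}-g_k\rangle-\langle C'^j,g'_{k-1}-g'_k\rangle\Big).$$

The $k$-th steps are orthogonal to $V_{v_k}$ and $V'_{v_k}$, respectively. By the accuracy of both families, each of the two inner products has absolute value at most $\eta s_k$. Lemma 1(ii) now yields

$$|\langle E_j,g\rangle|\le4n\eta^2\le8\eta^2d(i,j).$$

By symmetry, the same bound holds for $g\in\mathcal M'$. Taking $g=C^l$ and $g=C'^l$ gives $|\langle E_j,E_l\rangle|\le16\eta^2d(i,j)$. We may exchange $j$ and $l$, and trivially $|\langle E_j,E_l\rangle|\le4$. Summing over $j$ and $l$ gives $\|\bar C-\bar C'\|^2\le16\sigma_i^2$. ∎

The protocol follows the usual principle of optimal recovery. The agents flood the network with their labeled Gram matrices. By a fixed rule, they all select the same $\eta$-accurate twin. One exists, since the true instance qualifies.

Agent $i$ outputs the coefficients of $P'_i\bar C'$. Align the twin at $i$. The estimate is then the vector $P'_i\bar C'$ itself, so its error is at most $\eta+4\sigma_i$. Finally, (2) gives $\sigma_i\ge\eta(m-1)/m\ge\eta/2$. ∎

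### A.3 Proof of part (b)

**Polygons.** Let $K\ge1$ be the largest integer with $2^K\eta\le1$, and put $b_k=2^k\eta$. We work in the real Euclidean space $\mathbb R\oplus(\mathbb C^2)^K$, whose orthogonal blocks are numbered $0,\dots,K$. Write $\iota=\sqrt{-1}$.

For $1\le k\le K$, set

$$N_k=2^{k+2},\qquad\zeta_k=e^{2\pi\iota/N_k},\qquad R_k=\frac h{2\sin(\pi/N_k)},\qquad\alpha_k=\arctan\frac{h^2}{16R_k^2}.$$

Note that $R_k\ge hN_k/(2\pi)>h$. For integers $t\ge0$, define in block $k$

$$u^+_{k,t}=e^{-\iota t\alpha_k}\big(R_k,\ \iota^th/4\big),\qquad u^-_{k,t}=\overline{u^+_{k,t}},\qquad \Pi^\pm_{k,t}=\big(\zeta_k^p\,u^\pm_{k,t}\big)_{p=0}^{N_k-1}.$$

The angle $\alpha_k$ is chosen so that consecutive Hermitian products are real:

$$\langle u^+_{k,t+1},u^+_{k,t}\rangle_{\mathbb C}=e^{-\iota\alpha_k}\big(R_k^2+\iota h^2/16\big)\in\mathbb R.\tag{6}$$

**The two instances.** Partition the agents $j\neq i$ according to $d=d(i,j)$:

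- $A_0$ contains those with $1\le d<8$;
- $A_k$, for $1\le k<K$, contains those with $2\cdot4^k\le d<8\cdot4^k$;
- $A_K$ contains those with $d\ge2\cdot4^K$.

Let $p_k=|A_k|/m$. Define $z_0^\pm=\pm h/4$ in block $0$, and $z_k^\pm=u^\pm_{k,4^k}$ for $k\ge1$.

In instance $\pm$, the dictionary of agent $j$ consists of the origin and the polygons $\Pi^\pm_{k,t_k(j)}$ for $1\le k\le K$, where

$$t_k(j)=\min\{4^k,\lfloor d(i,j)/2\rfloor\}.$$

Its data list is this dictionary followed by $n$ copies of a marked point. The marked point is $z_k^\pm$ if $j\in A_k$, and the origin if $j=i$. We choose $n$ below.

**Both instances are saturated.** Vertices of one polygon are at least $2R_k\sin(\pi/N_k)=h$ apart. A vertex in block $k$ is at distance at least $R_k>h$ from the origin and from all other blocks.

Now compare a vertex of $\Pi^\pm_{k,t}$ with another polygon $\Pi^\pm_{k,t'}$. For a suitable vertex of the latter, the first complex coordinates differ by at most

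$$2R_k\sin\frac{\pi}{2N_k}=\frac h{2\cos(\pi/(2N_k))}\le\frac h{\sqrt2}.$$

The second coordinates differ by at most $h/2$, so the distance is less than $h$. Lastly, $z_0^\pm$ is at distance $h/4$ from the origin.

**The instances are twins.** On a closed neighborhood, each $t_k$ takes at most two values, and they are consecutive. For $|t-t'|\le1$, equation (6) shows that $\langle u^\pm_{k,t},u^\pm_{k,t'}\rangle_{\mathbb C}$ is real and independent of the sign. The Euclidean inner products

$$\operatorname{Re}\big(\zeta_k^{p-q}\langle u^\pm_{k,t},u^\pm_{k,t'}\rangle_{\mathbb C}\big)$$

are then independent of the sign too. Different blocks are orthogonal. The only nonzero point that an agent can see in block $0$ is its own marked point. Hence every agent sees the same distances, and the same Gram matrix, in both instances.

Agent $i$ sees only the origin and polygons with $t=0$. Since $u^+_{k,0}=u^-_{k,0}$, it sees identical points in the two instances.

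**The targets are far apart.** Put $\xi_k=\varphi(z_k^+)-\varphi(z_k^-)$. As $n\to\infty$,

$$\bar C^+-\bar C^-\to\sum_{k=0}^Kp_k\xi_k .$$

For $k\ne l$, the four distances between $z_k^\pm$ and $z_l^\pm$ are equal. Hence $\langle\xi_k,\xi_l\rangle=0$.

For $k\ge1$, we have

$$\tan\alpha_k=\tfrac14\sin^2(\pi/N_k)\in\big[N_k^{-2},\ \pi^2N_k^{-2}/4\big].$$

Since $\pi x/4\le\arctan x\le x$ on $[0,1]$ and $N_k^2=16\cdot4^k$, it follows that $4^k\alpha_k\in[\pi/64,\pi^2/64]$. In particular, $\sin(4^k\alpha_k)\ge1/32$. Comparing first coordinates gives

$$|z_k^+-z_k^-|\ge2R_k\sin(4^k\alpha_k)\ge\frac{R_k}{16}\ge\frac{2^kh}{8\pi}\ge\frac{b_k}{26}.$$

For $k=0$ the distance is $h/2\ge b_0/26$. Using $2(1-e^{-s^2/2})\ge s^2-s^4/4$ at $s=b_k/26\le1/26$, we obtain $\|\xi_k\|\ge b_k/27$ for all $k$.

Every $j\in A_k$ satisfies $\min\{1,\eta^2d(i,j)\}\le8b_k^2$. For $k=K$, this holds because $b_K>1/2$. Therefore

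$$\sigma_i^2\le8\sum_{k,l}(p_kb_k)(p_lb_l)\,2^{-|k-l|}\le24\sum_kp_k^2b_k^2\le24\cdot27^2\,\Big\|\sum_kp_k\xi_k\Big\|^2 .$$

The middle step uses $2xy\le x^2+y^2$ and $\sum_l2^{-|k-l|}\le3$. Since $27\sqrt{24}<150$, we can fix $n$ so that

$$\|\bar C^+-\bar C^-\|\ge\sigma_i/150.\tag{7}$$

**Kernel protocols.** All inputs agree in the two instances, and agent $i$ sees identical points. Its estimate therefore has the same distribution in both. By (7) and the triangle inequality, one of its two expected errors is at least $\sigma_i/300$.

**Span protocols.** Fix a run on instance $+$, with output $X^+$ at agent $i$. Repeat its operations, with the same scalars, on instance $-$, and call the output $X^-$. By (5), each vector held by an agent $v$ in the second run is the image under $T_v$ of its counterpart in the first. Since $T_i$ is the identity, $X^-=X^+$.

Next, negate block $0$ and conjugate the other blocks. This Euclidean isometry induces a unitary map $Q$ on $\mathcal H$. It sends each list and dictionary of instance $+$ to a reordering of its counterpart in instance $-$. Hence $QC^{j,+}=C^{j,-}$ and $QV_j^+=V_j^-$ for every $j$, which gives $X^-=QX^+$. Consequently,

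$$\|X^+-\bar C^+\|=\|QX^+-Q\bar C^+\|=\|X^+-\bar C^-\|.$$

By (7), this common value is at least $\sigma_i/300$. The argument for instance $-$ is symmetric. ∎

### A.4 Proof of part (c)

The upper bound on $\sigma_i$ is immediate from (2). For the lower bound, take two agents at distance $D$. Every agent is at distance at least $D/2$ from one of them. So one of the two, say $i$, has at least $m/2$ agents that far away, and

$$\sigma_i\ge\tfrac12\min\{1,\eta\sqrt{D/2}\}\ge\tfrac13\min\{1,\eta\sqrt D\}.$$

In Algorithm 1, let $M^v\in\mathcal M$ be the mean of the $C^j$ over the subtree at $v$. Convexity and Lemma 1(i) show by induction that $\|Y^v-M^v\|^2\le(t+1)\eta^2$ when this subtree has height $t$. Each downward step adds at most $\eta^2$ to the squared error. The tree has height at most $D$, so the total is at most $(2D+1)\eta^2$. All vectors in the algorithm have norm at most one, so the error is also at most $2$. ∎

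## B Proofs of Theorem 2 and Proposition 1

### B.1 Proof of Theorem 2(a)

Work in the finite-dimensional span of all atoms. A *transfer* is an $m$-tuple of vectors with some $y\in V_v$ at a neighbor $u$ of $v$, with $-y$ at $v$, and with zero elsewhere. Let $\mathcal Y$ be the span of all transfers. For every $(y_u)\in\mathcal Y$, the vectors $X^u=C^u+y_u$ are average-preserving estimates.

The duality formula for the distance to a subspace gives

$$\min_{(y_u)\in\mathcal Y}\max_u\|C^u+y_u-\bar C\|=\max\Big\{\sum_u\langle F_u,C^u-\bar C\rangle:\ (F_u)\perp\mathcal Y,\ \sum_u\|F_u\|\le1\Big\}.$$

The orthogonality condition says that $P_v(F_u-F_v)=0$ for all $u\in\mathcal N[v]$. Put $f_j(u)=\langle F_u,C^j\rangle/\eta$. For $u\in\mathcal N[v]$, we then have

$$f_j(u)-f_j(v)=\big\langle(I-P_v)C^j/\eta,\ F_u-F_v\big\rangle .$$

By (1), each $f_j$ is admissible for $w_u=F_u$. The objective equals $\eta\sum_j(f_j(j)-\bar f_j)$, which is at most $\eta\Phi$. This proves the first claim.

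For the protocol, the agents select a common $\eta$-accurate twin as in Appendix A.2. They find optimal transfers for the twin by a fixed rule and copy the coefficients. The coefficients of each transfer cancel, so the true average is preserved. Aligning the twin at $u$ and applying Lemma 2 bounds the error of agent $u$ by $\eta\Phi+4\sigma_u\le\eta(\Phi+4\sqrt D)$. ∎

### B.2 From admissible functions to hard instances

**Lemma 3.** *Let $w_u\in\mathbb R^n$, let $f_1,\dots,f_J$ be $w$-admissible, and let $\tau:\mathcal V\to\{1,\dots,J\}$. Put*

$$\Gamma=\sum_u\big(f_{\tau(u)}(u)-\bar f_{\tau(u)}\big),\qquad L=\sum_u\Big(\sum_jf_j(u)^2\Big)^{1/2},\qquad\omega=\sum_u|w_u| .$$

*There is a saturated instance in $\mathbb R^{J+n+2}$, with $2J$ samples per agent, on which all average-preserving estimates satisfy*

$$(4L+12\omega/\eta)\max_u\|X^u-\bar C\|\ge\Gamma-4\omega .$$

*Proof.* Let $a_{v,j}$ be a slope of $f_j$ at $v$. Put $\delta=\eta/3$, let $e_1,\dots,e_J$ be the standard basis of $\mathbb R^J$, and choose distinct unit vectors $q_v\in\mathbb R^2$. Define

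$$z_{v,j}=\Big(e_j,\ \ \delta a_{v,j},\ \ \delta\sqrt{2-|a_{v,j}|^2}\;q_v\Big).$$

These points are distinct and have squared norm $1+2\delta^2$. The dictionary of agent $v$ is $z_{v,1},\dots,z_{v,J}$. Its data list is this dictionary followed by $J$ copies of $z_{v,\tau(v)}$.

Points with the same index $j$ are within $2\sqrt2\delta<h$ of each other. Points with different indices are at least $\sqrt2>h$ apart. The instance is therefore saturated.

The expansion

$$\kappa(z,z')=e^{-|z|^2/2}e^{-|z'|^2/2}\sum_{k\ge0}\frac{(z\cdot z')^k}{k!}$$

shows that the function $z\mapsto e^{-|z|^2/2}\,b\cdot z$ lies in $\mathcal H$ and has norm at most $|b|$. Let $F_u$ be this function for

$$b=e^{(1+2\delta^2)/2}\,\big(f_1(u),\dots,f_J(u),\ -w_u/\delta,\ 0\big).$$

Since $e^{(1+2\delta^2)/2}<2$, we obtain

$$\langle F_u,\varphi(z_{v,j})\rangle=f_j(u)-a_{v,j}\cdot w_u,\qquad\sum_u\|F_u\|\le2L+6\omega/\eta.\tag{8}$$

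The point $z_{v,j}$ is seen exactly by the agents $u\in\mathcal N[v]$. By (3), the inner product in (8) is the same for all of them.

Gaussian atoms at distinct points are linearly independent. Average preservation therefore fixes the sum, over agents, of the coefficients of each atom. These two facts give $\sum_u\langle F_u,X^u\rangle=\sum_u\langle F_u,C^u\rangle$, and hence

$$(2L+6\omega/\eta)\max_u\|X^u-\bar C\|\ge\sum_u\langle F_u,C^u-\bar C\rangle .$$

Finally, substitute

$$C^v=\frac12\varphi(z_{v,\tau(v)})+\frac1{2J}\sum_j\varphi(z_{v,j})$$

on the right and use (8). The terms $f_j(u)$ contribute exactly $\Gamma/2$. The terms $a_{v,j}\cdot w_u$ contribute at most $2\omega$ in absolute value. ∎

### B.3 Proof of Theorem 2(b) and (c)

For (b), take a maximizer in (4) with $\bar f_j=0$ for all $j$, and let $\tau$ be the identity. Then $\Gamma=\Phi$ and $\omega\le1$. Since $|f_j|\le2$, we have $L\le2m^{3/2}\le2/\eta$. Lemma 3 gives the bound $\eta(\Phi-4)/20$.

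For (c), take $J=2$ and $n=1$. Let $\tau=1$ on $A$ and $\tau=2$ elsewhere, and set

$$w=\mathbf 1_{\partial A},\qquad f_1=\mathbf 1_{A\setminus\partial A},\qquad f_2=0 .$$

If $v\in A$, then $\mathcal N[v]\subseteq A\cup\partial A$. On this set $f_1=1-w$, so (3) holds with slope $-1$. If $v\notin A$, then $f_1$ vanishes on $\mathcal N[v]$, so (3) holds with slope $0$. Thus both functions are admissible.

Here $\omega=|\partial A|$, $L\le|A|$, and

$$\Gamma=|A\setminus\partial A|\,(1-|A|/m)\ge(|A|-|\partial A|)/2 .$$

Since $\beta\ge18$, we get $\Gamma-4\omega\ge|A|/4$. Lemma 3 then bounds the largest error from below by

$$\frac1{16\,\big(1+3/(\eta\beta)\big)}\ge\frac{\min\{1,\eta\beta\}}{64}.\qquad∎$$

### B.4 Proof of Proposition 1

For edge lengths $\ell\ge0$, let $d_\ell$ be the shortest-path distance. Linear programming duality for concurrent flow (see Leighton and Rao 1999) states that

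$$\rho=\max\Big\{\frac1m\sum_{j,k}d_\ell(j,k)\ :\ \ell\ge0,\ \sum_{e\in\mathcal E}\ell_e\le1\Big\}.\tag{9}$$

For the upper bound, take $w$ and $f_j$ as in (4), and set $\ell_{uv}=|w_u|+|w_v|$. The total length is at most $\Delta$, and (3) gives $f_j(j)-f_j(k)\le d_\ell(j,k)$. Hence $\Phi\le\Delta\rho$.

For the lower bound, take an optimal $\ell$ in (9). Choose orthonormal vectors $e_{(v,u)}$, indexed by ordered pairs of neighbors, and define

$$f_j=-\frac{d_\ell(j,\cdot)}{2\sqrt\Delta},\qquad w_u=\frac12\sum_{v\sim u}\ell_{uv}\,e_{(v,u)},\qquad a_{v,j}=\sum_{u\sim v}\frac{2\,(f_j(u)-f_j(v))}{\ell_{uv}}\,e_{(v,u)},$$

with $0/0=0$. Then $\sum_u|w_u|\le1$. Each coefficient of $a_{v,j}$ has absolute value at most $1/\sqrt\Delta$, so $|a_{v,j}|\le1$.

Moreover, $a_{v,j}\cdot w_v=0$, and $a_{v,j}\cdot w_u=f_j(u)-f_j(v)$ for every neighbor $u$ of $v$. The functions $f_j$ are therefore admissible. Their value in (4) is $\rho/(2\sqrt\Delta)$. ∎
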